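# Minimal-Optimal Feature Sets under Measurement Noise: All Features or a Parity

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when the Bayes classifier can ignore a relevant feature if the features are measured with Gaussian noise. Fix any distribution of the clean features and the label for which the difference between the two class measures does not factor over two groups of features. We prove that for almost every vector of noise variances, the Bayes classifier either uses every feature or is a parity (an XOR) of one-dimensional rules on disjoint groups of features. For bounded clean features each rule is a single linear threshold, and every such parity occurs. If the clean features also have a density, each rule is a threshold on one feature. Factoring distributions obey the same alternative factor by factor. As consequences, we give conditions under which the MINIMAL-OPTIMAL and ALL-RELEVANT sets coincide, and we show that outside the parity case the Bayes classifiers determine the difference between the class measures up to scale.

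**Keywords:** learning theory, relevance, Bayes classifier, measurement error, heat equation

## 1. Introduction

Feature selection rests on the expectation that an optimal classifier needs fewer features than are related to the label. Nilsson et al. (2007) made this distinction precise. They compared the MINIMAL-OPTIMAL set, on which the Bayes classifier depends, with the ALL-RELEVANT set of features that are informative in some context. For strictly positive distributions they proved that the first set contains only strongly relevant features, and they showed by example that it may omit some of them. They justified strict positivity by measurement noise.

Noise does more than make a density positive, and we ask what it does to the MINIMAL-OPTIMAL set. One expects noisy measurements of dependent features to help denoise each other, so that each of them enters the posterior. This says nothing about the Bayes classifier, which sees only one level set of the posterior. Indeed, there are distributions in which a feature changes the posterior at every noise level and never changes the decision.

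We determine which classifiers allow this. Apart from a factorization of the problem, and apart from a null set of noise variances, a feature can be ignored only if the decision boundary consists of hyperplanes. For bounded clean features the classifier must be an XOR of linear threshold functions on disjoint groups of features, and all of these occur. If the bounded clean features have a density, only constants, decision stumps and XORs of stumps remain. The clean distribution need not be generic, smooth or faithful to a graph. Only the noise variances are generic.

The proof uses one heat equation for each feature. Together these equations are so overdetermined that two solutions vanishing on the same curved surface must be proportional, provided the surface involves all the features. A second, global argument shows that two parallel thresholds have the same effect when the clean features are bounded.

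## 2. Preliminaries

Features are identified with their indices in $[n]=\{1,\dots,n\}$, and $z_J$ denotes the coordinates of $z$ in $J\subseteq[n]$. Classifiers that agree almost everywhere are identified. "Analytic" means real analytic.

### 2.1 Noise Model

Let $(Z,Y)$ have any distribution on $\mathbb R^n\times\{-1,+1\}$. We call $Z$ the *clean* features. The observed features are

$$X_k=Z_k+\sqrt{t_k}\,\xi_k,\qquad k=1,\dots,n,$$

where $t\in(0,\infty)^n$ and the $\xi_k$ are standard Gaussian variables, independent of each other and of $(Z,Y)$. Any further noise may be included in $Z$.

**Definition 1 (contrast)** *The contrast of $(Z,Y)$ is the signed measure*

$$\nu(A)=P(Z\in A,\,Y=+1)-P(Z\in A,\,Y=-1).$$

*The transform of a finite signed measure $\nu$ is*

$$F(p,q)=\int \exp\Big\{\sum_k (p_kz_k+q_kz_k^2)\Big\}\,d\nu(z),\qquad p\in\mathbb R^n,\ q\in(-\infty,0)^n .$$

We assume $\nu\ne0$, since otherwise all classifiers have risk $1/2$. The transform is analytic. By uniqueness of Laplace transforms, $F(\cdot,q)$ determines $\nu$ for each single $q$. Write $\partial_k=\partial/\partial p_k$, and let $\nabla$ be the gradient in $p$. Then

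$$\partial_{q_k}F=\partial_k^2F,\qquad k=1,\dots,n. \tag{1}$$

Let $f$ be the density of $X$ and $\varphi_t$ that of the noise. Expanding the Gaussian kernel gives $f(x)E[Y|X=x]=\varphi_t(x)F(p,q)$, and so the Bayes classifier is

$$g^*(x)=\operatorname{sgn}F(p,q),\qquad p_k=\frac{x_k}{t_k},\quad q_k=-\frac1{2t_k}. \tag{2}$$

Here $f>0$ and ties have probability zero, so $(X,Y)$ is strictly positive in the sense of Nilsson et al. (2007). The substitution in (2) preserves null sets of variances. For fixed $t$ it only rescales the coordinates.

### 2.2 Feature Sets and Blocks

**Definition 2 (feature sets)** *The* MINIMAL-OPTIMAL *set $S^*$ consists of the $i$ such that $g^*$ is not almost everywhere equal to a function of the other features. The set $M$ of strongly relevant features consists of the $i$ with $Y\not\perp X_i\,|\,X_{[n]\setminus\{i\}}$. The* ALL-RELEVANT *set $S^A$ consists of the $i$ with $Y\not\perp X_i\,|\,X_S$ for some $S\subseteq[n]\setminus\{i\}$.*

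All three sets refer to the observed features and may depend on $t$. By Theorem 8 of Nilsson et al. (2007), $S^*\subseteq M\subseteq S^A$.

**Definition 3 (irreducibility)** *The contrast is reducible if $\nu=\nu_J\otimes\nu_{J^c}$ for some nonempty proper $J\subset[n]$ and finite signed measures $\nu_J,\nu_{J^c}$. Otherwise it is irreducible.*

Repeated splitting writes any contrast as a product of irreducible factors $\nu_B$, over sets $B$ that we call *blocks*.

The meaning is simplest when $Y$ is a function of $Z$. Then $|\nu|$ is the law of $Z$, and $\nu$ is reducible iff the clean features split into two independent groups with $Y=y_1(Z_J)\,y_2(Z_{J^c})$ for some $\pm1$-valued functions, possibly constant. In particular, $\nu$ is then irreducible whenever $Z$ does not split into independent groups.

### 2.3 Parity Classifiers and Decision Boundaries

**Definition 4 (parities)** *A ridge parity is a classifier*

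$$g(x)=\pm\prod_{m=1}^r\gamma_m(a_m\cdot x),$$

*where $r\ge0$, each $\gamma_m$ maps $\mathbb R$ to $\{-1,+1\}$, and the $a_m$ are nonzero vectors with pairwise disjoint supports. It is a linear parity if each $\gamma_m(s)=\operatorname{sgn}(s-b_m)$ for some $b_m$. It is a stump parity if, in addition, each $a_m$ has one nonzero coordinate.*

We study the decision boundary for all noise levels at once. For a set $N$ of pairs $(p,q)$, write $N_q=\{p:(p,q)\in N\}$. Let $\Sigma=\{F=0,\ \nabla F=0\}$. The remaining zeros of $F$ form an analytic hypersurface.

**Definition 5 (sheets)** *A sheet is a connected component $N$ of $\{F=0,\ \nabla F\neq0\}$. Its support $J(N)$ is the set of $k$ for which $\partial_kF$ is not identically zero on $N$. A sheet is flat if every $N_q$ is locally a piece of a hyperplane. A point $q$ is generic if*

*(G1) $\Sigma_q$ lies in a countable union of submanifolds of codimension two in $\mathbb R^n$, and*

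*(G2) for every sheet $N$ and $k\in J(N)$, the function $\partial_kF$ vanishes identically on no nonempty relatively open subset of $N_q$.*

Almost every $q$ is generic (Lemma 15, Appendix A).

## 3. The Minimal-Optimal Problem under Noise

If the Bayes classifier ignores a feature, then different values of that feature give different solutions of (1) with a common zero set. Our first theorem shows how restrictive this is.

**Theorem 6 (rigidity)** *Let $F$ and $G$ be transforms of finite signed measures on $\mathbb R^n$. Let $\Gamma$ be the graph $p_1=\psi(p_2,\dots,p_n,q)$ of an analytic function over an open box. Suppose that on $\Gamma$ we have $F=G=0$ and $\partial_kF\ne0$ for every $k$. Then $G$ is a constant multiple of $F$, or $\psi(\cdot,q)$ is affine for every $q$.*

**Proof** Since $\partial_1F\neq0$ on $\Gamma$, we may use $F$ as a local coordinate, so $\rho=G/F$ is analytic near $\Gamma$. Applying (1) to $F$ and to $G=\rho F$ gives

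$$F\,(\partial_{q_k}\rho-\partial_k^2\rho)=2\,\partial_k\rho\,\partial_kF. \tag{3}$$

Hence $\nabla\rho=0$ on $\Gamma$. Each $\Gamma_q$ is connected, so $\rho=c(q)$ on $\Gamma$ for some analytic $c$. Both $\rho-c$ and its $p_1$-derivative vanish on $\Gamma$. Therefore

$$\rho=c(q)+\sigma F^2$$

with $\sigma$ analytic near $\Gamma$.

Substitute this into (3), divide by $F$ and restrict to $\Gamma$. The left side becomes $\partial_{q_k}c-2\sigma(\partial_kF)^2$ and the right side becomes $4\sigma(\partial_kF)^2$. Thus

$$\partial_{q_k}c=6\sigma\,(\partial_kF)^2\quad\text{on }\Gamma,\qquad k=1,\dots,n. \tag{4}$$

First suppose that $c$ is constant. Then $G-cF=\sigma F^3$ is a transform that vanishes on a hypersurface together with its gradient. By Lemma 14 it is identically zero.

Otherwise, some partial derivative of $c$ is nonzero at each $q$ in a dense set. For such $q$, equation (4) shows that $\sigma\neq0$ on $\Gamma_q$, so all the $\partial_{q_k}c$ are nonzero. For $k\ge2$ we obtain

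$$(\partial_k\psi)^2=\Big(\frac{\partial_kF}{\partial_1F}\Big)^2=\frac{\partial_{q_k}c}{\partial_{q_1}c}.$$

The right side does not depend on $p$. Hence $\psi(\cdot,q)$ is affine for these $q$, and by continuity for all $q$. ■

**Corollary 7** *If $\nu$ is irreducible, every sheet $N$ with $J(N)\neq[n]$ is flat.*

**Proof** Put $J=J(N)$. The points at which $\partial_kF\neq0$ for all $k\in J$ are dense in $N$. Fix such a point $(p^0,q^0)$ and some $j\in J$. Nearby, $N$ is a graph $p_j=\psi$ over a box. The function $\psi$ does not depend on $p_{J^c}$, because $\partial_kF=0$ on $N$ for $k\notin J$.

Freeze $q_{J^c}=q^0_{J^c}$, and let $F^\zeta(p_J,q_J)$ be the value of $F$ at $p_{J^c}=\zeta$. Each $F^\zeta$ is the transform of a finite signed measure on $\mathbb R^J$. For $\zeta$ near $\zeta^0=p^0_{J^c}$, all of them vanish on the same graph. By irreducibility and Lemma 13, one of them is not a multiple of $F^{\zeta^0}$.

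Theorem 6 now shows that $\psi(\cdot,q^0)$ is affine. So the second fundamental form of $N_q$ at $p$ vanishes for a dense set of $(p,q)\in N$. By continuity it vanishes throughout $N$. ■

We can now prove the main result.

**Theorem 8** *Let $\nu$ be irreducible. For almost every $t\in(0,\infty)^n$, either $S^*=[n]$ or all of the following hold.*

*(i) The Bayes classifier is a ridge parity whose vectors $a_m$ are supported in $S^*$.*

*(ii) If $\nu$ has bounded support, the Bayes classifier is a linear parity.*

*(iii) If $\nu$ has bounded support and a density, the Bayes classifier is a stump parity.*

**Proof** Fix a generic $q$ and assume $S^*\ne[n]$.

*Step 1: the boundary consists of hyperplanes.* Let $N$ be a sheet with $N_q\neq\emptyset$, and let $k\in J(N)$. By (G2), $F(\cdot,q)$ has a zero at which $\partial_kF\ne0$. Then $F(\cdot,q)$ has opposite signs on two open boxes that differ only in coordinate $k$, so $k\in S^*$. Thus $J(N)\subseteq S^*$, and $N$ is flat by Corollary 7.

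Near any of its points over $q$, the sheet is therefore the zero set of a function

$$s(p,q')=a(q')\cdot p-b(q')$$

with analytic coefficients, where $a(q')$ is supported in $J(N)$. By (G2), the support of $a=a(q)$ is exactly $J(N)$. By analyticity, $F(\cdot,q')$ vanishes on the whole hyperplane $s(\cdot,q')=0$ for every $q'$ near $q$.

Let $\mathcal H$ be the set of hyperplanes obtained in this way at $q'=q$. It covers all zeros of $F(\cdot,q)$ outside $\Sigma_q$.

*Step 2: the hyperplanes are parallel or have disjoint supports.* Let $H\in\mathcal H$ have normal $a$ with support $J$. Write $F=sh$ with $h$ analytic. The function $h(\cdot,q)$ is not identically zero on $H$. On $s=0$, equation (1) reads

$$2a_k\,\partial_kh=(\partial_{q_k}s)\,h.$$

Let $V$ be the space of vectors supported in $J$ and orthogonal to $a$. Each $\partial_{q_k}s$ is affine in $p$. Integrating the last equation along a line gives, for $p\in H$ and $v\in V$,

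$$h(p+\tau v,q)=h(p,q)\,e^{\alpha\tau+\beta\tau^2},\qquad\tau\in\mathbb R, \tag{5}$$

with real $\alpha,\beta$ depending on $p$ and $v$.

Let $H'\in\mathcal H$ have normal $a'$ with support $J'$, and suppose it is not parallel to $H$. Then $h(\cdot,q)$ vanishes on $H'$, and by (5) it vanishes on $(H\cap H')+V$. This set would be all of $H$ unless $a'\perp V$. So $a'_J$ is a multiple of $a_J$.

If $J\cap J'\ne\emptyset$, that multiple is nonzero and $J\subseteq J'$. By symmetry $J=J'$, and then $H'$ is parallel to $H$, a contradiction. Hence $J\cap J'=\emptyset$.

*Step 3: proof of (i).* By Step 2, $\mathcal H$ falls into $r\le n$ parallel classes, whose normals $a_1,\dots,a_r$ have disjoint supports. The offsets within a class have no finite accumulation point, since $F(\cdot,q)$ is analytic and not identically zero on some transversal line. Let $\gamma_m$ change sign exactly at the offsets of class $m$.

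Near a zero of $F(\cdot,q)$ outside $\Sigma_q$, the zero set is a single hyperplane. Both $F(\cdot,q)$ and $\prod_m\gamma_m(a_m\cdot p)$ change sign across it. Near a point where $F\neq0$, neither changes sign. The product of their signs is thus locally constant almost everywhere on $\mathbb R^n\setminus\Sigma_q$. This open set is connected by (G1), and (i) follows from (2).

*Step 4: proof of (ii).* Suppose a class contains two hyperplanes. Choose two adjacent ones, let $J$ be their support, and fix $k\in J$. Consider the lines in direction $p_k$. By (G1), almost every such line misses $\Sigma_q$ and the hyperplanes of the other classes. On such a line our two hyperplanes give consecutive simple zeros of $F(\cdot,q)$.

As a function of $(p_k,q_k)$ alone, $F$ is the transform of a compactly supported measure on $\mathbb R$. By Step 1, the two zeros move along curves in the $(p_k,q_k)$-plane on which $F$ vanishes for every value of $p_{J^c}$. Lemma 16 shows that changing $p_{J^c}$ only multiplies this function of $(p_k,q_k)$ by a constant. Suppressing $q$, we conclude that

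$$F(p_J,\zeta)\,\partial_kF(p_J,\zeta')=F(p_J,\zeta')\,\partial_kF(p_J,\zeta)$$

for almost all arguments, and hence for all. This holds for every $k\in J$.

Choose $\zeta$ with $F(\cdot,\zeta)\not\equiv0$. Each ratio $F(\cdot,\zeta')/F(\cdot,\zeta)$ is constant on an open ball, so by analyticity each $F(\cdot,\zeta')$ is a multiple of $F(\cdot,\zeta)$. Since $J\subseteq S^*\ne[n]$, Lemma 13 contradicts irreducibility. So each class consists of one hyperplane.

*Step 5: proof of (iii).* Suppose some $H\in\mathcal H$ has $|J|\ge2$. Choose a nonzero $v\in V$ and a point $p\in H$ with $h(p,q)\ne0$. On $H$ we have $h=a\cdot\nabla F/|a|^2$. The left side of (5) is therefore the Laplace transform of the image of

$$|a|^{-2}(a\cdot z)\exp\Big\{\sum_k(p_kz_k+q_kz_k^2)\Big\}\,d\nu(z)$$

under $z\mapsto v\cdot z$. This image has compact support and a density. By (5), its Fourier transform is $h(p,q)e^{i\alpha\tau-\beta\tau^2}$. The Riemann–Lebesgue lemma forces $\beta>0$. The image is then a nonzero multiple of a Gaussian measure, which contradicts compact support. ■

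The reducible case requires no further work.

**Corollary 9** *Let $\nu=\bigotimes_B\nu_B$ with irreducible factors. Then $g^*(x)=\prod_Bg_B(x_B)$, where for almost every $t$ each $g_B$ depends on all features of $B$ or is a ridge parity. The parities are linear if $Z$ is bounded, and they are stump parities if $Z$ is bounded and has a density.*

**Proof** The transform of $\nu$ is the product of the transforms of the factors. Each factor is a positive multiple of a contrast, and it inherits bounded support and absolute continuity from $\nu$. Apply Theorem 8 to each. ■

The following example shows how much the MINIMAL-OPTIMAL set can grow.

**Example 1** Let $Z$ have any positive density on $[-2,2]^n$ that does not split into independent groups, and let $Y=\operatorname{sgn}(1-|Z_1|)$. Without noise, one feature classifies perfectly, and the Bayes risk tends to zero as $t\to0$.

The stump parities, with thresholds in $[-\infty,\infty]$, form a compact family. Their risk is jointly continuous in the thresholds and in $t\in[0,\infty)^n$, and none has zero risk at $t=0$. So for small $t$ the Bayes classifier is not a stump parity. By Theorem 8, it needs all $n$ features for almost every small $t$.

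### 3.1 Sharpness

Constant Bayes classifiers arise from any positive contrast. All other linear parities arise as well, and they persist at every noise level.

**Theorem 10** *Let $g$ be a nonconstant linear parity that omits at least one feature, and fix $t^0$. There is a bounded $Z$ and a label $Y$, a function of $Z$, with irreducible contrast and the following properties. At $t^0$ the Bayes classifier is $g$. At every $t$ it is a linear parity with the same supports, and every omitted feature is strongly relevant.*

**Proof** Absorbing the sign, write $g(x)=\prod_m\operatorname{sgn}(a_m\cdot x-b_m)$. Choose $\mu$ with $a_m\cdot\mu=b_m$ for all $m$. Put $v_{m,k}=t^0_ka_{m,k}$, and let $v_0$ be the indicator vector of the omitted features. Take independent uniform variables $R\in\{1,2\}$ and $\epsilon_1,\dots,\epsilon_r\in\{-1,+1\}$, and set

$$Z=\mu+R\Big(v_0+\sum_m\epsilon_mv_m\Big),\qquad Y=\prod_m\epsilon_m .$$

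Then $Y$ is a function of $Z$. Every $Z_k$ determines $R$, so no two clean features are independent and $\nu$ is irreducible.

Let $\ell_m(x)=\sum_kv_{m,k}(x_k-\mu_k)/t_k$. Given $X=x$ and $R$, the $\epsilon_m$ are independent with means $\tanh(R\ell_m(x))$. Hence

$$E[Y|x]=\sum_{j=1}^2P(R=j\,|\,x)\prod_m\tanh(j\ell_m(x)).$$

Its sign is $\prod_m\operatorname{sgn}\ell_m(x)$, which equals $g$ at $t^0$. The two products of hyperbolic tangents differ almost everywhere and do not involve the omitted features. Since $P(R=2|x)$ is strictly increasing in each omitted feature, these features are strongly relevant. ■

Theorem 10 also shows that the density assumption in (iii) is needed. Under that assumption stump parities still occur: if $Z$ is uniform on the unit ball and $Y=\prod_{j\in J}\operatorname{sgn}Z_j$, reflection symmetry gives $g^*(x)=\prod_{j\in J}\operatorname{sgn}x_j$ for every $t$. The next two examples concern the other hypotheses.

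**Example 2** *Boundedness is needed in (ii).* Let $Z_2\in\{0,1\}$, and on the line $z_2=j$ let $\nu$ have density

$$Ce^{-z_1^2/2}\big(\sin z_1+\tfrac j4\sin 2z_1\big),\qquad C>0.$$

This contrast is irreducible. Put $y=x_1/(1+t_1)$ and $\kappa=t_1/(1+t_1)$. Convolution in $z_1$ turns the density into a positive function times

$$e^{-\kappa/2}\sin y+\tfrac j4e^{-2\kappa}\sin2y.$$

So $g^*(x)=\operatorname{sgn}\sin y$ for every $t$. This classifier ignores $X_2$ and has infinitely many thresholds.

**Example 3** *The exceptional null set can contain all equal variances.* Let $Y$ be a fair sign, $R$ uniform on $\{1,2\}$ and $U$ uniform on the unit circle, all independent. In $\mathbb R^2\times\mathbb R^2\times\mathbb R$, put $Z=(RU,0,R)$ if $Y=+1$ and $Z=(0,RU,R)$ otherwise. Each of $Z_1,Z_2$ is dependent on each of $Z_3,Z_4,Z_5$, so $\nu$ is irreducible.

The function $Ee^{w\cdot U}$ depends only on $|w|$ and increases strictly with it. For equal variances this gives

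$$g^*(x)=\operatorname{sgn}(x_1^2+x_2^2-x_3^2-x_4^2).$$

The boundary is curved, yet $X_5$ is ignored.

### 3.2 Related Work

Tsamardinos and Aliferis (2003) observed that zero-one loss may need fewer features than the posterior does. Nilsson et al. (2007) proved $S^*\subseteq M$ for strictly positive distributions. They gave an example of strict inclusion in which $g^*$ is constant, and they showed equality for equiprobable Gaussian classes with a common covariance. We know of no earlier description of the classifiers for which strict inclusion survives noise.

It is well known in causal discovery that measurement error can destroy conditional independencies; see Zhang et al. (2017) and Blom et al. (2018) for linear models. Results of that kind concern $M$. They cannot give a lower bound on $S^*$, as Theorem 10 shows.

### 3.3 Connections with the All-Relevant Problem

Nilsson et al. (2007) showed that finding $S^A$ requires exhaustive subset search among strictly positive distributions. When all classification error is due to measurement, $S^A$ is often just $S^*$.

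**Corollary 11** *Let $Y$ be a nonconstant function of $Z$. Suppose it is not a product of two nonconstant $\pm1$-valued functions of independent groups of clean features. Then for almost every $t$,*

$$S^*=M=S^A$$

*unless $g^*$ is a ridge parity. The refinements of Corollary 9 for bounded $Z$ apply.*

**Proof** Let $B$ be a minimal set with $(Y,Z_B)\perp Z_{B^c}$. Then $B$ is nonempty, $Y$ is a function of $Z_B$, and $\nu$ is the product of the contrast $\nu_B$ of $(Z_B,Y)$ with the law of $Z_{B^c}$.

If $\nu_B$ were reducible, $Y$ would be a product of functions of two independent parts of $Z_B$. By hypothesis one of these functions would be constant, contradicting minimality. So $\nu_B$ is irreducible.

Since $(Y,X_B)\perp X_{B^c}$, we have $S^*\subseteq M\subseteq S^A\subseteq B$. Theorem 8 gives $S^*=B$ outside the parity case. ■

In this situation a feature is relevant iff deleting it from the full set raises the Bayes risk. Thus $n+1$ Bayes risks determine $S^A$, without any assumption of composition or weak transitivity.

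## 4. The Identification Problem

A decision boundary usually says little about the distribution. Without noise, for instance, changing the positive density of the features while keeping the labelling rule leaves the Bayes classifier unchanged. Under noise, only parities can be insensitive in this way.

**Theorem 12** *Let $\nu$ be an irreducible contrast, and let $\nu'\ne0$ be a contrast that is not a positive multiple of $\nu$. For almost every $t$, the two Bayes classifiers differ or are the same ridge parity. This parity is linear if both contrasts have bounded support, and it is a stump parity if both also have densities.*

**Proof** A negative multiple gives the opposite classifier, so assume that $\nu'$ is not a multiple of $\nu$. Let $U_0$ and $U_1$ be the uniform laws on $(0,1)$ and $(1,2)$. Consider the contrast

$$\tilde\nu=\tfrac12(\nu\otimes U_0+\nu'\otimes U_1)$$

on $n+1$ features.

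Suppose $\tilde\nu$ factors. Integrating the last coordinate over $(0,1)$ and using irreducibility of $\nu$, we see that one factor must involve the last feature alone. But then $\nu$ and $\nu'$ are proportional. So $\tilde\nu$ is irreducible.

The transform of $\tilde\nu$ is a positive combination of the transforms of $\nu$ and $\nu'$. If their Bayes classifiers agree at $t$, this common classifier is the Bayes classifier of $\tilde\nu$ for every $t_{n+1}$, and it ignores the last feature. Apply Theorem 8 and Fubini's theorem. ■

When the label is a function of the clean features, $\nu$ has total variation one and determines the law of $(Z,Y)$. Within that class, an irreducible distribution is therefore determined by its Bayes classifiers on any set of variances of positive measure where they are not parities.

### 4.1 Related Work

The closest mathematical results concern recovering a signal from the zero crossings of its Gaussian smoothings (Yuille and Poggio, 1985; Hummel and Moniot, 1989). Allen and Kon (2014) prove uniqueness for exponentially decaying signals on the line, from the zeros of the smoothed second derivative. Their version for zeros of the smoothed signal itself requires two vanishing moments, and they note that different signals can share a single zero line. Lemma 16 assumes compact support, but it needs no vanishing moments and uses only two adjacent zero curves. Its last step borrows their idea of comparing roots of Hermite polynomials, together with the classical description of a multiple zero (Angenent, 1988).

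These works use one scale parameter. So does the literature on invariant isothermic surfaces (Magnanini and Sakaguchi, 2002; Berti et al., 2026), where the surface is fixed in time. Theorem 6 allows the surface to move, needs only a small piece of it, and holds in every dimension. It depends on having one variance per feature, as Example 3 shows. Studying the ratio of two solutions with common zeros is a method used for harmonic functions by Mangoubi (2014) and Logunov and Malinnikova (2015).

## 5. Conclusion

Under Gaussian measurement noise with generic variances, the Bayes classifier uses a block of features completely unless its rule on that block is a parity. For bounded clean features, the possible exceptions are exactly the linear parities. The noise that justifies strict positivity thus leaves little room for discarding relevant features at no cost in risk.

These results are qualitative. The risk saved by a feature may be very small, and with finite samples it may still be wise to discard it. Bounding this saving from below, and treating noise without a Gaussian component, remain open.

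## Appendix A. Lemmas

**Lemma 13** *Let $F$ be the transform of $\nu\neq0$. Fix $q$ and a nonempty proper $J\subset[n]$. Suppose the functions $p_J\mapsto F(p_J,\zeta,q)$, for $\zeta$ in a nonempty open subset of $\mathbb R^{J^c}$, are multiples of one function. Then $\nu$ is reducible.*

**Proof** Suppress $q$. The identity

$$F(p_J,\zeta)F(p_J',\zeta')=F(p_J,\zeta')F(p'_J,\zeta)$$

holds on an open set, and hence everywhere. Fix $(p_J',\zeta')$ with $F\ne0$. Then $F(\cdot,q)$ is a product of a Laplace transform in $p_J$ and one in $p_{J^c}$. By uniqueness, $\exp\{\sum_kq_kz_k^2\}\,\nu$ is a product measure. Dividing by the weight writes $\nu$ as a product of two nonzero measures, and they are finite because $\nu$ is. ■

The next proof uses a standard device from the study of nodal sets (compare Han and Lin, 1994).

**Lemma 14** *If $F$ is the transform of a nonzero finite signed measure, then $\Sigma$ lies in a countable union of submanifolds of codimension two. In particular, it contains no hypersurface.*

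**Proof** At a point of $\Sigma$, the nonzero analytic function $F(\cdot,q)$ vanishes to a finite order $d\ge2$. So some $p$-derivative $G$ of order $d-2$ has $G=0$, $\nabla G=0$ and a nonzero Hessian in $p$ at this point. Note that $G$ satisfies (1).

If $\partial_k^2G\ne0$ for some $k$, the pair $(G,\partial_kG)$ has Jacobian $(\partial_k^2G)^2\neq0$ with respect to $(q_k,p_k)$. Otherwise some $\partial_j\partial_kG\ne0$, and the pair $(\partial_jG,\partial_kG)$ has Jacobian $-(\partial_j\partial_kG)^2\ne0$ with respect to $(p_j,p_k)$.

In both cases the point is a regular common zero of two derivatives of $F$. There are countably many such pairs. ■

**Lemma 15** *Almost every $q$ is generic.*

**Proof** For (G1), apply Sard's theorem to the projection $(p,q)\mapsto q$ on each manifold of Lemma 14.

For (G2), cover the sheets by countably many graphs over boxes, with $q$ and $n-1$ of the $p_k$ as coordinates. If $k\in J(N)$, then $\partial_kF$ is a nonzero analytic function on each box belonging to $N$, because $N$ is connected. Its zero set is null. By Fubini's theorem, so is the slice of this zero set at almost every $q$. ■

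The transform of a compactly supported measure on $\mathbb R$ is defined for all real $q$. The following proof continues it to positive $q$, which corresponds to no noise variance.

**Lemma 16 (two thresholds)** *Let $F$ and $G$ be transforms of compactly supported signed measures on $\mathbb R$. Suppose that $F(\cdot,q_0)$ has two simple zeros with no zero between them, and that for $q$ near $q_0$, $G$ vanishes on the two zero curves of $F$ through these points. Then $G$ is a constant multiple of $F$.*

**Proof** Let $\lambda$ be the measure of $F$. Multiplying both measures by $e^{q_0z^2}$, we may take $q_0=0$. Translating both measures shears the $(p,q)$-plane and multiplies the transforms by a positive function. We may thus assume that the support of $\lambda$ has convex hull $[-L,L]$. Here $L>0$, since $F$ has a simple zero. We may also assume $F(\cdot,0)>0$ between the two zeros.

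Let $[0,T)$ be the maximal interval on which both zeros continue as simple zeros $c_1(q)<c_2(q)$. These curves are analytic, so $G$ vanishes on them throughout. By the maximum principle, $F>0$ between them. We show that one of them runs into a multiple zero, and then compare $F$ and $G$ there.

*Step 1: a flux bound.* The positive function $I(q)=\int_{c_1(q)}^{c_2(q)}F\,dp$ satisfies

$$I'(q)=-|\partial_pF(c_1(q),q)|-|\partial_pF(c_2(q),q)|.$$

Let $c$ be either curve. Then $\int_0^T|\partial_pF(c(q),q)|\,dq\le I(0)$.

Let $W_+$ and $W_-$ be the heat-kernel solutions of $\partial_qW=\partial_p^2W$ with initial values $F(p,0)1_{\{p>c(0)\}}$ and $F(p,0)1_{\{p<c(0)\}}$. All these functions grow at most exponentially in $p$, so solutions are unique and $F=W_++W_-$.

The function $F1_{\{p>c(q)\}}$ solves the heat equation with source $-\partial_pF(c(q),q)\,\delta_{c(q)}$. By Duhamel's formula, its $L^1(dp)$ distance from $W_+$ is at most $I(0)$. That is,

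$$\int_{-\infty}^{c(q)}|W_+(p,q)|\,dp+\int_{c(q)}^{\infty}|W_-(p,q)|\,dp\le I(0),\qquad 0<q<T. \tag{6}$$

*Step 2: $T$ is finite.* Let $\Phi$ be the standard normal distribution function. Then

$$W_+(p,q)=\int e^{pz+qz^2}\,\Phi\Big(\frac{p-c(0)+2qz}{\sqrt{2q}}\Big)\,d\lambda(z).$$

For $y,\delta\ge0$ we have $\Phi(\delta-y)\le e^{-y^2/2+y\delta}$. So the factor $\Phi$ differs from $1_{\{z>0\}}$ by at most $e^{-qz^2+|z||p-c(0)|}$. Uniformly for $|p|\le1$ and $q>0$, it follows that

$$W_\pm(p,q)=\int_{\pm z>0}e^{pz+qz^2}\,d\lambda(z)+O(1).$$

Integrate the main term over $p\in[-1,0]$ for the plus sign and over $p\in[0,1]$ for the minus sign. After substituting $w=z^2$, the results have the form

$$A_\pm(q)=\int e^{qw}\,d\lambda_\pm(w),$$

where each $\lambda_\pm$ is a signed measure on $[0,L^2]$ whose support contains $L^2$.

Suppose $T=\infty$. By (6), $A_+(q)$ is bounded on the set where $c(q)\ge0$, and $A_-(q)$ is bounded on the set where $c(q)\le0$. Both are $O(e^{L^2q})$, so $A_+A_-=O(e^{L^2q})$ as $q\to\infty$. But $A_+A_-$ is the Laplace transform of $\lambda_+*\lambda_-$, whose support contains $2L^2$ by Theorem 17. This contradicts Theorem 18.

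*Step 3: the curves have finite limits.* The zeros of $F(\cdot,T)$ are isolated, so each curve $c$ has a limit in $[-\infty,\infty]$ as $q\uparrow T$. Suppose the limit is $+\infty$. By (6) and Fatou's lemma, $W_+(\cdot,T)$ is integrable. The function $W_-(\cdot,T)$ has Gaussian decay at $+\infty$. Hence $\int_p^{p+1}F(u,T)\,du$ is bounded as $p\to+\infty$.

This integral is the Laplace transform of a measure whose support contains $L>0$, which again contradicts Theorem 18. The limit $-\infty$ is excluded symmetrically. By maximality of $T$, one of the curves tends to a zero $p^*$ of $F(\cdot,T)$ of multiplicity $d\ge2$.

*Step 4: comparison at the multiple zero.* Put $\varepsilon=\sqrt{2(T-q)}$. Let $U$ be any nonzero linear combination of $F$ and $G$, and let $k\ge0$ be the order of vanishing of $U(\cdot,T)$ at $p^*$. Taylor expansion and the heat equation give

$$U(p^*+\varepsilon y,q)=C\varepsilon^k\mathrm{He}_k(y)+O(\varepsilon^{k+1}),\qquad C\ne0, \tag{7}$$

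locally uniformly in $y$. Here $\mathrm{He}_k=e^{-\partial_y^2/2}y^k$ is the Hermite polynomial.

Let $y_1<\dots<y_d$ be the roots of $\mathrm{He}_d$. By (7), for small $\varepsilon$ the function $F(\cdot,q)$ has zeros at $p^*+\varepsilon(y_j+o(1))$. By Rolle's theorem it has no others near $p^*$. Our curve is one of these $d$ branches. If its root is $0$, it has a neighboring branch on each side, and the other curve is one of these neighbors. In either case, one of $c_1,c_2$ has the form $p^*+\varepsilon(y+o(1))$ for a nonzero root $y$ of $\mathrm{He}_d$.

Every $U$ vanishes on this curve, so (7) gives $\mathrm{He}_k(y)=0$. By Theorem 19, $k=d$. Now choose $\kappa$ such that $\partial_p^d(G-\kappa F)(p^*,T)=0$. The order of $G-\kappa F$ cannot be $d$, so $G-\kappa F$ is identically zero. ■

## Appendix B. Classical Results

The first result is Titchmarsh's convolution theorem (Hörmander, 1990, Theorem 4.3.3).

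**Theorem 17** *For nonzero compactly supported signed measures $\lambda,\lambda'$ on $\mathbb R$,*

$$\max\operatorname{supp}(\lambda*\lambda')=\max\operatorname{supp}\lambda+\max\operatorname{supp}\lambda'.$$

**Theorem 18** *If $\lambda$ is a compactly supported signed measure on $\mathbb R$ and $\int e^{qw}d\lambda(w)=O(e^{bq})$ as $q\to+\infty$, then $\operatorname{supp}\lambda\subseteq(-\infty,b]$.*

**Proof** The entire function $\int e^{q(w-b)}d\lambda(w)$ has exponential type. It is bounded on the imaginary axis and on the positive real axis. By the Phragmén–Lindelöf principle it is bounded in the right half-plane. The claim follows from the Paley–Wiener–Schwartz theorem (Hörmander, 1990, Theorem 7.3.1). ■

**Theorem 19** *Hermite polynomials of different degrees have no common nonzero root.*

**Proof** Schur (1929, 1931) proved that $\mathrm{He}_k$ is irreducible over $\mathbb Q$ for even $k>2$, and that $\mathrm{He}_k(y)/y$ is irreducible for odd $k\ge3$. So for $k\geq3$ a nonzero root of $\mathrm{He}_k$ has algebraic degree $2\lfloor k/2\rfloor$. The roots of $\mathrm{He}_2$ are rational, and $\mathrm{He}_0,\mathrm{He}_1$ have no nonzero roots. Only consecutive Hermite polynomials could therefore share a nonzero root, and their roots strictly interlace. ■
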